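\documentclass[twoside]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\qed}{\hfill$\blacksquare$}
\newenvironment{proof}[1][Proof]{\par\noindent\textsc{#1.}\ }{\qed\par\medskip}
\def\XX{{\mathbb X}}
\def\GG{{\mathcal G}}
\def\VV{{\mathcal V}}
\def\DD{{\mathcal D}}
\def\one{{\boldsymbol 1}}
\def\tn{|\!|\!|}
\def\ip#1#2{\langle #1,#2\rangle}

\title{The exact order of discrepancy of Leja sequences on graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The mean of a function on a network often has to be estimated from its values along a sequence of vertices. Cloninger and Mhaskar proposed Leja points for this task, and stated an error bound of order $1/n$ for $n$ points, independent of the number $N$ of vertices. We show that this bound fails in general, and determine what replaces it. For positive semi-definite, doubly stochastic kernels, the worst case error has the exact order
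$$
\frac1n\min\Big\{1+\frac{n}{\sqrt N},\ \sqrt n,\ N\log\Big(2+\frac{n}{N^2}\Big),\ N^2\Big\}.
$$
So the best rate independent of $N$ is $n^{-1/2}$, and the best constant in the rate $1/n$ is of order $N^2$. The stated bound does hold if all diagonal entries are at least $1/2$. This threshold is sharp, even on trees of maximal degree four, and even for the best choice of the Leja sequence.
\end{abstract}

\section{Introduction}

Surveys of a social network, readings from a sensor array, and loss functions in graph based learning all lead to averages over the vertices of a graph. When observations are costly, one wants a rule that says where to look next, and a guarantee that is valid whenever the sampling is stopped.

Cloninger and Mhaskar \cite{CM} proposed a simple rule of this kind. The graph is encoded in a non-negative kernel $G$, each sampled vertex generates a potential, and the next sample is taken where the total potential is smallest. The resulting vertices $a_0,a_1,\dots$ are called Leja points.

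Our goal is to find the best guarantee that this rule admits. For the uniform measure, we determine it up to absolute constants, jointly in the number of samples and the size of the graph. We also find exactly how much weight on the diagonal of $G$ ensures a rate $1/n$ that is independent of the size.

\subsection{Related work}\label{sec:related}

Let $G$ be a symmetric, non-negative, conditionally positive semi-definite matrix with an equilibrium measure $\nu^*$ of full support, and let $\tn G\tn$ be its largest row sum. Theorem~2.1 of \cite{CM} asserts that for $f$ in the range of $G$,
\begin{equation}\label{claimed}
\left|\int f\,d\nu^*-\frac1n\sum_{k=0}^{n-1}f(a_k)\right|\le\frac{3\tn G\tn}{n+1}\|\DD_G(f)\|_1,
\end{equation}
where $\DD_G(f)$ is a solution of $Gg=f$ with least $\ell^1$ norm. The argument, in the proof of \cite[Theorem~5.2]{CM}, bounds $\sum_{j<k}G(x,a_j)$ by a fixed multiple of $\tn G\tn$. That step is valid for distinct points, but Leja points repeat. The energy estimate \cite[Theorem~5.1]{CM} is not affected. With the Schwarz inequality, it gives \eqref{claimed} with $n^{-1/2}$ in place of $3/(n+1)$. We show that this weaker rate is the best possible under the hypotheses of \cite{CM}. Other greedy rules on graphs are studied by Brown \cite{Br} and by Shen and Cloninger \cite{SC}.

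The Leja rule is a case of kernel herding. In finite dimensions, herding has an error $O(1/n)$, with a constant depending on the radius of a ball about the target that fits in the convex hull of the features \cite{CWS,BLO}. This radius can be arbitrarily small for fixed $N$. See \cite{Ha} for recent work on the boundedness of such dynamics. Gr\"unew\"alder \cite{Gr} gave an infinite dimensional example in which the rate $1/n$ fails in the Hilbert space norm. The question raised by \eqref{claimed} is different, because it normalizes an entire row sum of $G$ rather than a single entry.

The Leja rule is also a subgradient method with unit steps, started at a minimizer. For a $1$-Lipschitz convex function on $\mathbb R^d$, the value after $n$ such steps exceeds the minimum by $O(\log n)$; Zamani and Glineur \cite{ZG} give the sharp form. Beretta, Cesari, Colomboni and Paudice \cite[Theorems~3 and~8]{BCCP} proved that the excess is at most $d+1/2$, and can be as large as $(d-2)/8$. Their paper is the closest to ours. Lemma~\ref{lem:upper} below uses their argument with last visits and pairwise obtuse vectors. Like their example, our Section~\ref{sec:stages} uses stages of geometrically decreasing length and a prescribed Gram matrix.

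Their example spends a new pair of nearly opposite unit vectors on each stage. A doubly stochastic kernel allows no inner product below $-1/N$, and shrinking their vectors to meet this condition leaves only a bounded excess. We gain one factor of $N$ by using the same four large sets of vertices in all the stages. We gain a second by concentrating the resulting error at one vertex.

Finally, the potentials of Leja points evolve like a deterministic version of the inhibitory networks of Cottrell \cite{Co} and of Fricker, Robert, Saada and Tibi \cite{FRST}. Our condition \eqref{stable} is akin to the stability conditions in that literature.

\subsection{Motivating example}\label{sec:example}

On the path with vertices $1,\dots,5$, consider the positive semi-definite, doubly stochastic matrix
$$
G=\frac15\begin{pmatrix}3&2&0&0&0\\2&2&1&0&0\\0&1&3&1&0\\0&0&1&2&2\\0&0&0&2&3\end{pmatrix}.
$$
After the points $4,1,3,5$, the successive potentials, multiplied by $5$, are
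$$
(0,0,1,2,2),\qquad(3,2,1,2,2),\qquad(3,3,4,3,2),\qquad(3,3,4,5,5).
$$
The first and last differ by a constant, so $4,1,3,5,1,3,5,\dots$ is a Leja sequence. The two neighbors of vertex $4$ are selected out of phase, and this keeps its potential at least $1/5$ above the minimum forever.

A vertex with such a margin could lose about $1/N$ of potential per period, for about $N$ periods, before being selected again. In a graph with about $N$ such vertices, their losses can balance a fixed gain per period at one vertex. After about $N^2$ points, the potential there is too large by about $N$. Section~\ref{sec:trees} makes this precise.

\subsection{Outline of the paper}

The results are stated in Section~\ref{sec:main}. The extremal kernels are built in Section~\ref{sec:constr}, and the theorems are proved in Section~\ref{sec:proofs}. We have not optimized the numerical constants.

\section{Main theorems}\label{sec:main}

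\subsection{Notation}

Let $\XX$ be a set of $N$ vertices. We identify functions and measures on $\XX$ with vectors, and write $\|\cdot\|_p$ for the unnormalized $\ell^p$ norm and $\one$ for the vector of ones. The uniform probability measure is denoted from now on by $\nu^*$. The graph of a symmetric matrix $G$ joins distinct $x,y$ when $G(x,y)\ne0$. The notation $A\asymp B$ means that $A/B$ lies between two positive absolute constants.

\subsection{Potential theory}

Let $\GG_N$ be the class of symmetric, positive semi-definite $N\times N$ matrices with non-negative entries and $G\one=\one$. By Frostman's theorem \cite[Lemma~2.1]{CM}, a conditionally positive semi-definite matrix has $\nu^*$ as an equilibrium measure if and only if its row sums are equal. Hence $\GG_N$ consists exactly of the kernels allowed in \eqref{claimed} for the uniform measure, scaled so that $\tn G\tn=1$.

For $G\in\GG_N$, the matrix $G-\one\one^\intercal/N$ is positive semi-definite and annihilates $\one$. So there are $v_x\in\mathbb R^{N-1}$ with
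\begin{equation}\label{vectors}
\ip{v_x}{v_y}=G(x,y)-1/N,\qquad \|v_x\|\le1,\qquad\sum_{x\in\XX}v_x=0.
\end{equation}

\subsection{Leja points}

\begin{definition}
For a sequence $\{a_k\}_{k\ge0}$ in $\XX$, let $U_n(x)=\sum_{k<n}G(x,a_k)$. It is a \textbf{Leja sequence} for $G$ if $U_n(a_n)=\min_xU_n(x)$ for every $n\ge0$.
\end{definition}

Since $U_0=0$, the point $a_0$ is arbitrary. For $G\in\GG_N$, we put
$$
u_n(x)=U_n(x)-n/N,\qquad \ell_n=-\min_xu_n(x).
$$
If $f=Gg$, then
\begin{equation}\label{duality}
\frac1n\sum_{k<n}f(a_k)-\int f\,d\nu^*=\frac1n\sum_xg(x)u_n(x).
\end{equation}
Thus $\|u_n\|_\infty/n$ is the largest error over all $f$ with $\|\DD_G(f)\|_1\le1$. Likewise, $\|u_n\|_1/n$ is the largest error over all $f=Gg$ with $\|g\|_\infty\le1$. We define
$$
\Delta_p(n,N)=\sup\big\{\|u_n\|_p:\ G\in\GG_N,\ \{a_k\}\text{ a Leja sequence for }G\big\}.
$$
The estimate \eqref{claimed} would imply $\Delta_\infty(n,N)\le3$.

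\begin{example}\label{ex:algo}{\rm
Give Algorithm~1 of \cite{CM} a matrix $G\in\GG_N$, the uniform measure, and a Pagerank factor $0<\alpha<1$. The matrix $(1-\alpha)G+\alpha\one\one^\intercal/N$ is doubly stochastic, so the scaling steps only multiply it by a constant. It has the same Leja sequences as $G$. All our lower bounds therefore apply to that algorithm.\qed}
\end{example}

\begin{theorem}\label{thm:order}
For all $N\ge10^5$ and $n\ge1$,
\begin{align}
\Delta_\infty(n,N)&\asymp\min\Big\{1+\frac n{\sqrt N},\ \sqrt n,\ N\log\Big(2+\frac n{N^2}\Big),\ N^2\Big\},\label{maininf}\\
\Delta_1(n,N)&\asymp\min\Big\{N\log\Big(1+\frac nN\Big),\ N^2\Big\}.\label{mainone}
\end{align}
\end{theorem}

\begin{rem}{\rm
The four terms in \eqref{maininf} give the order for $n\le N$, $N\le n\le N^2$, $N^2\le n\le e^N$, and $n\ge e^N$, respectively. In particular, an estimate of the form \eqref{claimed} holds on all of $\GG_N$ only for $n=O(\sqrt N)$. The loss is caused by the greedy rule, since listing the vertices cyclically gives $\|u_n\|_\infty\le1$.\qed}
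\end{rem}

The next theorem recovers \eqref{claimed} when the diagonal is heavy enough. Part (a) allows non-uniform measures.

\begin{theorem}\label{thm:half}
{\rm (a)} Let $G$ be symmetric and non-negative, with positive diagonal, and let $\nu$ be a probability measure for which $G\nu$ is constant. Suppose that
\begin{equation}\label{stable}
\sum_{y\ne x}\frac{G(x,y)}{G(y,y)}\le1,\qquad x\in\XX.
\end{equation}
Then for every Leja sequence, every $f$ in the range of $G$, and $n\ge1$,
$$
\left|\int f\,d\nu-\frac1n\sum_{k<n}f(a_k)\right|\le\frac{\tn G\tn}{n}\|\DD_G(f)\|_1.
$$
In particular, this holds if $G\in\GG_N$ and $G(x,x)\ge1/2$ for all $x$.

\noindent{\rm (b)} Let $\gamma<1/2$. There are $c,C>0$, depending only on $\gamma$, with the following property. For infinitely many $N$, there exist a positive definite $G\in\GG_N$ and a function $f:\XX\to[0,1]$ such that
\begin{itemize}
\item the graph of $G$ is a tree of maximal degree four, its edge weights are at least $c$, and $G(x,x)\ge\gamma$ for all $x$;
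\item $\|\DD_G(f)\|_1=1$ and $\int f\,d\nu^*=1/N$;
\item every Leja sequence for $G$ satisfies
\begin{equation}\label{stall}
\frac1n\sum_{k<n}f(a_k)-\int f\,d\nu^*\ge\frac cN,\qquad CN\le n\le cN^2.
\end{equation}
\end{itemize}
\end{theorem}

\begin{rem}{\rm
Part (a) covers the lazy random walk on a regular graph. It also covers the diagonal modification \cite[Section~3.1]{CM} of a non-negative adjacency matrix. That kernel is $G=2\tn B_1\tn V^{-1}-B_1$, where $V$ is diagonal with entries in $(0,1]$, $B_1$ is non-positive off the diagonal, and $\tn B_1\tn$ is its largest absolute row sum. Hence $G(y,y)\ge\tn B_1\tn\ge\sum_{z\ne x}G(x,z)$ for all $x,y$. Thus \eqref{claimed} is true for that construction, whereas it fails for symmetric scaling by Example~\ref{ex:algo}.\qed}
\end{rem}

\begin{rem}{\rm
In \eqref{stall} the relative error stays above a constant. Independent sampling integrates the same $f$ with root mean square error at most $(nN)^{-1/2}$. At the end of the range, it beats every Leja sequence by a factor of order $\sqrt N$.\qed}
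\end{rem}

The main work is the lower bound in Theorem~\ref{thm:order}. Since $u_n$ has mean zero, $\|u_n\|_\infty\le N\ell_n$. We build a kernel for which $\ell_n$ rises by a constant in each of about $N$ stages, while this inequality remains sharp up to a constant.

\section{Constructions}\label{sec:constr}

\subsection{From vectors to graphs}\label{sec:blowup}

Let $\VV$ be a finite family of Euclidean vectors with positive integer multiplicities $N_v$, such that
\begin{equation}\label{family}
\sum_{v\in\VV}N_v=N,\qquad\sum_{v\in\VV}N_vv=0,\qquad\ip v{v'}>-50\quad(v,v'\in\VV).
\end{equation}
Put $Q(v,v')=1+\ip v{v'}/50>0$. Partition $\XX$ into blocks $\XX_v$ of sizes $N_v$. For $x\in\XX_v$ and $y\in\XX_{v'}$, let
\begin{equation}\label{blowup}
G(x,y)=\begin{cases}Q(v,v')/N,&v\ne v',\\ N_vQ(v,v)/N,&x=y,\\0,&\text{otherwise.}\end{cases}
\end{equation}
The row sums are $1$ by \eqref{family}. Also, $G$ is the sum of the block-constant matrix $Q/N$ and the block diagonal matrix with blocks $Q(v,v)(N_vI-\one\one^\intercal)/N$. Both are positive semi-definite, so $G\in\GG_N$.

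Suppose that $U_n$ is constant on each block and $a_n\in\XX_v$. Selecting $a_n$ strictly raises the potential at $a_n$ and outside $\XX_v$, and leaves it unchanged on the rest of $\XX_v$. So the next $N_v-1$ Leja points are the other vertices of $\XX_v$. Once the block is complete, $u$ has changed by $N_v\ip v{v'}/(50N)$ on every block $\XX_{v'}$, including $\XX_v$.

Consequently, the Leja sequences for $G$ list whole blocks according to the process
\begin{equation}\label{process}
w\longleftarrow w+N_vv,\qquad v\in\VV\text{ minimizing }\ip vw,
\end{equation}
started at $w=0$. At the end of a block, $u=\ip{v'}w/(50N)$ on $\XX_{v'}$. While a block is being listed, the values of $u$ outside it change linearly.

\subsection{Two alternating pairs}\label{sec:stages}

Let $R=10^4$, and let $r,L,T,n$ be positive integers with
\begin{equation}\label{params}
r\le N/R,\qquad L\le N/R,\qquad T\le N,\qquad n\ge4rTR^L.
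\end{equation}
We design a process with $L$ stages, in which stage $k$ consists of $T_k$ cycles of $3r$ points. Two pairs of blocks take turns. The working pair drifts out of phase, while the resting pair is prepared for the next stage.

Put $T_k=R^{L+1-k}T$ for $2\le k\le L$. Let $T_1$ be the least integer for which $n^*=r+3r\sum_kT_k\ge n$. By \eqref{params}, $T_1\ge R^LT$. With $\alpha_k=1/T_k$, we have
\begin{equation}\label{times}
n^*-3r<n\le n^*,\qquad T_k\ge RT_{k+1}\quad(k<L),\qquad\sum_k\sqrt{\alpha_k}\le\frac1{99\sqrt T}.
\end{equation}
Let $B=\sqrt{NT}/4$, so that $B\le N/4$.

We specify vectors $h_0,h_1,h_2,h_3,z,o,d_1,\dots,d_L$ through their inner products. The index of $h$ is read modulo $4$. First,
$$
\|h_i\|^2=\|z\|^2=40,\qquad\ip{h_i}{h_{i+2}}=-20,\qquad\ip{h_i}{h_{i+1}}=\ip{h_i}o=0,\qquad\|o\|^2=N.
$$
Next, define numbers $F_0(v)$, and $F_k(v)$ for $1\le k\le L$, by the tables below. Here and later, terms involving an index of $d$ or $s$ outside $1,\dots,L$ are omitted.
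$$
\begin{array}{c|cccccc}
v&h_1&h_3&h_0,\,h_2&d_1&d_j\ (j\ge2)&o\\\hline
F_0(v)&-1&2&0&0&8\alpha_j&0
\end{array}
$$
$$
\begin{array}{c|ccccccc}
v&h_k,\,h_{k+1}&h_{k+2}&h_{k+3}&d_k&d_{k+1}&d_j\ (j\ge k+2)&o\\\hline
F_k(v)&-k-1&6-k&2-k&4-3k&-3k&5-3k&Bk
\end{array}
$$
For $v$ in the first and second table respectively, we prescribe
\begin{equation}\label{gram}
\ip vz=F_0(v),\qquad\ip v{d_k}=\alpha_k\big(F_k(v)-F_{k-1}(v)\big).
\end{equation}
Every inner product has now been assigned exactly once. The tables give
\begin{equation}\label{own}
\|d_k\|^2=\alpha_k,\qquad\ip{h_k}{d_k}=-\alpha_k,\qquad\ip{h_{k+2}}{d_k}=3\alpha_k,\qquad\ip o{d_k}=B\alpha_k,
\end{equation}
and
\begin{equation}\label{small}
|\ip v{d_k}|\le8\alpha_k\quad\text{for }v=h_i,\ v=z,\text{ and }v=d_j\text{ with }j>k.
\end{equation}

To see that such vectors exist, normalize the proposed Gram matrix to have unit diagonal. By \eqref{times}--\eqref{small}, the absolute values of the off-diagonal entries in a row sum to at most
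$$
\frac12+\frac2{40}+\frac8{99\sqrt{40}},\qquad\frac3{40}+\frac8{99\sqrt{40}},\qquad\frac1{396},\qquad\frac{40}{99\sqrt{40}}+\frac1{396}+\frac{16}{99}
$$
for $h_i$, $z$, $o$, $d_k$, respectively. These numbers are less than $1$. So the matrix is positive definite, and the vectors exist and are linearly independent.

Put $s_k=d_k-h_k-h_{k+2}$. The family $\VV$ consists of $h_0,\dots,h_3,z$ with multiplicity $r$ each, $s_1,\dots,s_L,o$ with multiplicity $1$ each, and
\begin{equation}\label{ballast}
b=-\frac1{N_b}\Big(r\sum_ih_i+rz+\sum_ks_k+o\Big)
\end{equation}
with multiplicity $N_b=N-5r-L-1\ge(1-7/R)N$.

It remains to check the last condition in \eqref{family}. Let $\VV_0=\VV\setminus\{o,b\}$. Since $\|s_k\|^2=40-3\alpha_k$, inner products within $\VV_0$ have absolute value at most $40$. For $v\in\VV_0$ we have $0\le\ip ov\le B$, and $\sum_k\ip o{s_k}\le B$. Moreover,
\begin{equation}\label{bsplit}
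b=-b_0-o/N_b,
\end{equation}
where $b_0$ is a non-negative combination of $\VV_0$ whose coefficients sum to less than $10^{-3}$. Hence $\ip bv\ge-1$ for $v\in\VV_0$, and $\ip bo\ge-3$. Thus \eqref{family} holds, and \eqref{blowup} defines a kernel in $\GG_N$.

\subsection{Weighted trees}\label{sec:trees}

Let $P\ge1$ and $H\ge3$ be integers with $2^H\ge P$. Put $J=H+P$ and $\chi=1/100$. Let $\beta_j=2$ for $0\le j<H$, and $\beta_j=1$ for $H\le j\le J$. Take the rooted tree of depth $J$ in which a vertex of depth $j<J$ has $\beta_j$ children. We call its vertices \emph{nodes}.

Insert a new vertex in each edge. Attach a pendant vertex above the root, and one below each node of depth $J$. We call all the new vertices \emph{links}. A node of depth $j$ now has one link above it, said to have order $j$, and $\beta_j$ links below it, of order $j+1$.

Define an increasing sequence by
$$
e_0=0,\qquad e_j=1-(1-\chi)2^{-j}\ \ (1\le j\le H),\qquad e_j=e_{j-1}+1\ \ (H<j\le J),\qquad e_{J+1}=e_J+1-2^{-H}.
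$$
Put $K=e_{J+1}$, so that $P+1\le K\le P+2$. With $\chi_0=\chi$, $\chi_J=-2^{-H}$, and $\chi_j=0$ otherwise,
\begin{equation}\label{recursion}
(K-e_j)+\beta_je_{j+1}=K+1+\chi_j,\qquad0\le j\le J.
\end{equation}
A link of order $j$ gets diagonal entry $K+1$, weight $e_j$ to the node above it, and weight $K-e_j$ to the node below it. The weight is zero exactly when that node is absent. A node of depth $j$ gets diagonal entry $K-\chi_j$.

Take two copies of this weighted tree. Join their roots $\rho,\rho'$ by an edge of weight $\chi$, and reduce the diagonal entry at each root by $\chi$. By \eqref{recursion}, the resulting symmetric matrix $A$ has row sums $2K+1$. We set
\begin{equation}\label{treekernel}
G=A/(2K+1).
\end{equation}
Its graph is a tree of maximal degree four with $N=(4P+10)2^H-4$ vertices. Every edge between a node and a link has weight at least $1/2$ in $A$.

\section{Proofs}\label{sec:proofs}

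We begin with the upper bounds.

\begin{lemma}\label{lem:upper}
For $G\in\GG_N$, every Leja sequence, and all integers $n\ge1$, $i\ge0$,
\begin{gather}
\|u_n\|_\infty\le N\ell_n,\qquad\|u_n\|_1\le2N\ell_n,\qquad\ell_n\le4N,\label{up1}\\
\ell_n\le4i+4^{-i}n/N,\qquad\|u_n\|_\infty\le4iN+2^{-i}\sqrt n,\label{up2}\\
\|u_n\|_\infty\le1+n/\sqrt N.\label{up3}
\end{gather}
\end{lemma}

\begin{proof}
The first two estimates hold because $\sum_xu_n(x)=0$. We also have $\ell_0=0$, and $\ell_{j+1}\le\ell_j+1/N$ because $G$ is non-negative.

With $v_x$ as in \eqref{vectors}, put $w_j=\sum_{k<j}v_{a_k}$, so that $u_j(x)=\ip{v_x}{w_j}$. For any $j,k$, we have $\ip{v_{a_j}}{w_j}=-\ell_j$ and $\ip{v_{a_j}}{w_k}\ge-\ell_k$. Hence
\begin{equation}\label{onestep}
\|w_{j+1}-w_k\|^2-\|w_j-w_k\|^2\le2(\ell_k-\ell_j)+1.
\end{equation}

We now use last visits, as in \cite[Section~4]{BCCP}. For each $i\ge0$ with $4i<\ell_n$, let $k_i$ be the last index $k\le n$ with $\ell_k\le4i$. Put $\tau_i=n-k_i\ge1$ and $y_i=w_n-w_{k_i}$. For $k_i\le j<n$, we have $\ell_j\ge\ell_{k_i}>4i-1$. Sum \eqref{onestep} over these $j$, first with $k=k_i$ and then with $k=k_m$, $m<i$. This gives
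$$
\|y_i\|^2\le\tau_i,\qquad\|y_m\|^2-\|y_m-y_i\|^2\le-5\tau_i,
$$
and so $\ip{y_m}{y_i}\le-2\tau_i$. At most $N$ vectors in $\mathbb R^{N-1}$ can have pairwise negative inner products. Therefore $\ell_n\le4N$.

The Schwarz inequality gives $2\tau_i\le\sqrt{\tau_{i-1}\tau_i}$ for $i\ge1$, whence $\tau_i\le4^{-i}n$. If $4i<\ell_n$, then
$$
\ell_n\le\ell_{k_i}+\tau_i/N,\qquad\|u_n\|_\infty\le\|u_{k_i}\|_\infty+\|y_i\|\le4iN+\sqrt{\tau_i},
$$
which proves \eqref{up2}. If $4i\ge\ell_n$, then \eqref{up2} is immediate.

Finally, let $S$ be the set of $j<n$ for which $a_j$ repeats an earlier point, and let $m=\sum_{j\in S}\delta_{a_j}$. For $j\in S$, the index of the first occurrence of $a_j$ is not in $S$. Hence
$$
G(a_j,a_j)+\sum_{k\in S,\,k<j}G(a_j,a_k)\le U_j(a_j)\le j/N.
$$
Summation gives $m^\intercal Gm\le n^2/N$, so $(Gm)(x)\le n/\sqrt N$ by the Schwarz inequality. The first occurrences contribute at most $1$ to $U_n(x)$. Thus $0\le U_n(x)\le1+n/\sqrt N$, and \eqref{up3} follows.
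\end{proof}

\begin{lemma}\label{lem:lower}
Under \eqref{params}, there are $G\in\GG_N$ and a set of $r$ vertices such that every Leja sequence starting in this set satisfies
\begin{equation}\label{lower}
\|u_n\|_\infty\ge\frac{rL}{400}\sqrt{\frac TN},\qquad\|u_n\|_1\ge\frac{r^2L}{50N}.
\end{equation}
\end{lemma}

\begin{proof}
Use the family of Section~\ref{sec:stages}, and start the process \eqref{process} with $z$. We divide its state $w$ by $r$. Thus selecting $z$ or $h_i$ adds that vector, and selecting $s_j$ adds $s_j/r$. For the moment, later ties are resolved in favor of the $s_j$ with the largest index. Step~4 removes this convention.

\emph{Step 1: the ends of the stages.} For $0\le k\le L$, put
$$
W_k=z+\sum_{j\le k}T_jd_j,\qquad\mu_k(v)=\ip v{W_k}+k+1.
$$
By \eqref{gram}, $\ip v{W_k}=F_k(v)$ whenever $F_k(v)$ is defined. For $j<k$, \eqref{times} and \eqref{small} give
\begin{equation}\label{past}
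|\ip{d_j}{W_k}-(4-3j)|\le8\sum_{l>j}T_l/T_j<1.
\end{equation}

Let $k\ge1$. The values of $\mu_k$ at $h_k,h_{k+1},h_{k+2},h_{k+3}$ are $0,0,7,3$, and
$$
\mu_k(s_j)=\ip{d_j}{W_k}+\begin{cases}3k,&j-k\text{ odd},\\3k-4,&j-k\text{ even}.\end{cases}
$$
By the second table and \eqref{past}, $\mu_k(s_k)=\mu_k(s_{k+1})=0$, and $\mu_k(s_j)\ge1$ for all other $j$.

The values of $\mu_0$ at $h_0,h_1,h_2,h_3$ are $1,0,1,3$. Further, $\mu_0(s_1)=0$, $\mu_0(s_j)=8\alpha_j$ for odd $j\ge3$, and $\mu_0(s_j)>1$ for even $j$.

For every $k\ge0$, we have $40\le\ip z{W_k}\le40+8k$ and $\ip o{W_k}=Bk$. The tables and \eqref{past} also show that $\ip v{W_k}\le40(k+1)$ for $v\in\VV_0$. By \eqref{bsplit}, $\ip b{W_k}\ge-0.04(k+1)-k/2$. So $\mu_k$ is positive at $z$, $o$ and $b$.

\emph{Step 2: interpolation.} Fix $1\le k\le L$, and write $p=h_k$, $q=h_{k+2}$, $s=s_k$, $\alpha=\alpha_k$. For real $0\le t\le T_k$, let
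$$
W(t)=W_{k-1}+td_k,\qquad\mu(v,t)=\ip v{W(t)}+k+\alpha t.
$$
Then $\mu(v,t)$ interpolates linearly between $\mu_{k-1}(v)$ and $\mu_k(v)$. Step~1 gives the following facts.
\begin{itemize}
\item[(A)] $\mu(v,t)\ge0$ for all $v\in\VV$, $\mu(p,t)=\mu(s,t)=0$, and $3\le\mu(q,t)\le7$.
\item[(B)] If $t<T_k$, $v\ne p,s$, and $\mu(v,t)=0$, then $t=0$, $k\ge2$, and $v\in\{h_{k-1},s_{k-1}\}$.
\item[(C)] If $j\ne k$ and $j-k$ is even, then $\mu(s_j,t)>4\alpha_j+4\alpha_k$.
\end{itemize}

\emph{Step 3: one cycle.} We claim that for each integer $0\le i<T_k$, the process goes from $W(i)$ to $W(i+1)$. In doing so, it selects $p$ once, $q$ once, and $s$ exactly $r$ times.

Consider a state $w=W(i)+\epsilon p+\epsilon'q+\sigma s$, with $\epsilon,\epsilon'\in\{0,1\}$ and $\sigma\in\{0,1/r,\dots,1\}$. Since $p+q+s=d_k$,
\begin{equation}\label{state}
w=W(t)+\xi,\qquad t=i+\sigma,\qquad\xi=(\epsilon-\sigma)p+(\epsilon'-\sigma)q.
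\end{equation}
The next vector minimizes $\phi(v)=\mu(v,t)+\ip v\xi$. At $(\epsilon,\epsilon',\sigma)=(0,0,0)$ it is $s$, by (A), (B) and our convention. By \eqref{own},
\begin{gather*}
\phi(p)=20(2\epsilon-\epsilon'-\sigma),\qquad\phi(q)=\mu(q,t)+20(2\epsilon'-\epsilon-\sigma),\\
\phi(s)=-(20+\alpha)(\epsilon-\sigma)-(20-3\alpha)(\epsilon'-\sigma).
\end{gather*}
We first compare these three values.
\begin{itemize}
\item At $(0,0,1/r)$, we have $\phi(p)=-20/r<\phi(q)$ and $\phi(s)>0$. So $\phi(p)$ is strictly smallest.
\item At $(1,0,\sigma)$, we have $\phi(p)>0$ and $\phi(q)\le-13$. So $\phi(q)$ or $\phi(s)$ is smallest. If $\sigma=1$, then $\phi(s)>0$, and $\phi(q)$ is strictly smallest.
\item At $(1,1,\sigma)$ with $\sigma<1$, we have $\phi(p),\phi(q)>0$ and $\phi(s)=-(40-2\alpha)(1-\sigma)$. So $\phi(s)$ is strictly smallest.
\end{itemize}
In each case $\delta=\max(|\epsilon-\sigma|,|\epsilon'-\sigma|)$ lies in $(0,1]$, and the smallest of the three values is at most $-13\delta$.

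No other vector is a minimizer in these cases. If $v=s_j$ with $j\ne k$ and $j-k$ even, then $\{h_j,h_{j+2}\}=\{p,q\}$. By \eqref{own} and (C),
$$
\phi(s_j)-\phi(s)=\mu(s_j,t)+\ip{d_j-d_k}\xi\ge\mu(s_j,t)-4\alpha_j-4\alpha_k>0.
$$
Every remaining $v$ satisfies $|\ip vp|+|\ip vq|\le3$. Indeed, this sum is $0$ for $h_{k\pm1}$ and $o$, at most $3$ for $z$, at most $16\alpha_j$ for $s_j$ with $j-k$ odd, and at most $0.08$ for $b$. By (A), $\phi(v)\ge-3\delta>-13\delta$. The process therefore reaches $(1,1,1)$, which proves the claim.

\emph{Step 4: conclusion.} By induction, the process passes through $W_0,\dots,W_L$, using $n^*$ Leja points. By \eqref{times}, time $n$ falls in the last cycle. In that cycle, \eqref{state} holds with $k=L$ and $t\ge T_L-1$, and $\xi$ is orthogonal to $o$ and $h_{L+1}$. Hence
$$
\ip ow\ge B(L-\alpha_L)\ge BL/2,\qquad\ip{h_{L+1}}w\le-L-1+8\alpha_L\le-L.
$$
Neither of these two blocks is listed during the cycle. By Section~\ref{sec:blowup}, $u_n\ge rBL/(100N)$ on $\XX_o$, and $u_n\le-rL/(50N)$ on the $r$ vertices of $\XX_{h_{L+1}}$. This gives \eqref{lower}.

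Every tie after the start involved only vectors $h_i$ and $s_j$, including at least one $s_j$. By linear independence, there is a vector $e$ with $\ip e{h_i}=\ip eo=0$ and $\ip e{s_j}=j$. Replace $z$ by $z-\eta e$, and redefine $b$ by \eqref{ballast}. For small $\eta>0$, \eqref{family} and the finitely many strict comparisons above remain valid. The states are shifted by $-\eta e$. This resolves each tie strictly according to our convention, and does not change $\ip ow$ or $\ip{h_{L+1}}w$. For the new kernel, \eqref{lower} holds for every Leja sequence starting in $\XX_z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
The first and last upper bounds in \eqref{maininf} follow from \eqref{up3} and \eqref{up1}. The other two follow from \eqref{up2} with $i=0$ and $i=\lfloor\log_4(1+n/N^2)\rfloor$. The choice $i=\lfloor\log_4(1+n/N)\rfloor$ gives
\begin{equation}\label{logbound}
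\ell_n=O(\log(1+n/N)).
\end{equation}
With \eqref{up1}, this proves the upper bound in \eqref{mainone}.

For $n\le N/2$, the kernel $G=I$ gives $\|u_n\|_\infty\ge1/2$ and $\|u_n\|_1\ge n$. Next, let $r_0=\lfloor N/R\rfloor$. Each row below satisfies \eqref{params}, and its last entry is the order of the resulting bound \eqref{lower}.
$$
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|c|c|c}
\text{range}&r&T&L&\text{lower bound}\\\hline
4R\le n\le4N&\lfloor\frac n{4R}\rfloor&1&1&\Delta_\infty:\ n/\sqrt N,\quad\Delta_1:\ n^2/N\\
4N\le n\le4N^2&r_0&\lfloor\frac n{4N}\rfloor&1&\Delta_\infty:\ \sqrt n\\
n\ge4N^2&r_0&N&\min\{r_0,1+\lfloor\log_R\frac n{4N^2}\rfloor\}&\Delta_\infty:\ NL\\
n\ge4N&r_0&1&\min\{r_0,1+\lfloor\log_R\frac n{4N}\rfloor\}&\Delta_1:\ NL
\end{array}
$$
Since $4R\le N/2$, the identity matrix and the first row give both lower bounds for $n\le4N$. The other rows give them for $n\ge4N$.
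\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:half}(a)]
The numbers $t_k=\min_xU_k(x)$ are non-decreasing. Fix $x$ and $n$. Let $k\le n$ be the last index with $U_k(x)=t_k$; it exists because $U_0=0$. Then $x$ occurs at most once among $a_k,\dots,a_{n-1}$. If $y$ occurs there $m\ge1$ times, the last time as $a_j$, then
$$
t_n\ge t_j=U_j(y)\ge t_k+(m-1)G(y,y).
$$
Using \eqref{stable}, we obtain
$$
U_n(x)\le t_k+G(x,x)+\sum_{y\ne x}G(x,y)\Big(1+\frac{t_n-t_k}{G(y,y)}\Big)\le t_n+\tn G\tn.
$$
So all values of $U_n$ lie in an interval of length $\tn G\tn$. That interval contains $\int U_n\,d\nu$, which is the constant value of $nG\nu$. Hence $\|U_n-nG\nu\|_\infty\le\tn G\tn$. Pairing with $\DD_G(f)/n$ gives the estimate.

If $G\in\GG_N$ has diagonal at least $1/2$, the sum in \eqref{stable} is at most $2(1-G(x,x))\le1$.
\end{proof}

We turn to the trees of Section~\ref{sec:trees}.

\begin{lemma}\label{lem:pd}
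The matrix \eqref{treekernel} is positive definite.
\end{lemma}

\begin{proof}
Write an arbitrary vector $\zeta$ as $g/(K+1)$ on the links and $-g/K$ on the nodes. For each of the two copies, put
$$
\mathcal E=\sum_{x\text{ node},\ y\text{ link}}A(x,y)(g(x)-g(y))^2,\qquad\mathcal F=2^{-H}\sum_{x\text{ node of depth }J}g(x)^2.
$$
Expanding the squares and using \eqref{recursion}, we get
\begin{align*}
K(K+1)\,\zeta^\intercal A\zeta&=\sum_{\rm copies}\Big[\mathcal E+\Big(2+\frac1K\Big)\big(\mathcal F-\chi g({\rm root})^2\big)\Big]-\Big(1+\frac1K\Big)\chi\big(g(\rho)-g(\rho')\big)^2\\
&\ge\sum_{\rm copies}\big[\mathcal E+\mathcal F-7\chi g({\rm root})^2\big].
\end{align*}
In one copy, write $g({\rm root})$ as $g(x)$ plus the differences of $g$ along the path to a node $x$ of depth $J$. Average over the $2^H$ such nodes. Each of the two edges at a link of order $j$, $1\le j\le J$, receives the coefficient $2^{-\min(j,H)}$. The squares of these coefficients sum to
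$$
2\sum_{j=1}^J2^{-\min(j,H)}\le2(1+P2^{-H})\le4.
$$
These edges have weights at least $1/2$, so the Schwarz inequality gives $g({\rm root})^2\le(8+1)(\mathcal E+\mathcal F)$. Since $63\chi<1$, and $\mathcal E+\mathcal F=0$ forces $g=0$ on the copy, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:half}(b)]
Fix $P\ge1$ with $(P+1-2\chi)/(2P+3)\ge\gamma$, and let $H$ be any admissible integer. The kernel \eqref{treekernel} has diagonal at least $\gamma$ and edge weights at least $\chi/(2P+5)$. By Lemma~\ref{lem:pd}, it belongs to $\GG_N$ and is invertible. The function $f=\frac12(G(\cdot,\rho)+G(\cdot,\rho'))$ has the required range, norm and mean.

Fix a Leja sequence. Once one root has been selected, both roots have positive potential. So one root, say $\rho$, is never selected while its potential is zero. Let $m(x)=m_n(x)$ count the occurrences of $x$ among $a_0,\dots,a_{n-1}$, so that $Am=(2K+1)U_n$. We assume throughout that $n\le2^{H-3}N$.

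If a link $y$ was last selected at time $k<n$, its potential was then at most the mean potential. Thus $(K+1)(m(y)-1)\le(2K+1)k/N$. Consequently, every link satisfies
\begin{equation}\label{linkcount}
m(y)\le1+2n/N<2^{H-1}.
\end{equation}

We claim that, in the copy containing $\rho$, every node of depth $j$ has count at most $j$. This is clear for $n=0$. Assume it at time $n$, and let $x$ be a node of depth $j$ in this copy with $m(x)=j$. We must show that $a_n\ne x$.

Let $y$ be the link above $x$, and $y'$ a link below $x$ with the least count. Put $\lambda=m(y)$ and $\lambda'=m(y')$. The induction hypothesis gives
\begin{equation}\label{three}
\begin{aligned}
(Am)(x)&\ge Kj+(K-e_j)\lambda+\beta_je_{j+1}\lambda',\\
(Am)(y)&\le(K+1)\lambda+Kj-e_j,\\
(Am)(y')&\le(K+1)\lambda'+Kj+K-e_{j+1}.
\end{aligned}
\end{equation}
By \eqref{recursion},
\begin{align*}
(Am)(x)-(Am)(y)&\ge e_j+\chi_j\lambda&&\text{if }\lambda\le\lambda',\\
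(Am)(x)-(Am)(y')&\ge e_{j+1}-e_j+\chi_j\lambda'&&\text{if }\lambda\ge\lambda'+1.
\end{align*}
For $0<j<J$, both right hand sides are positive. For $j=J$, they are positive by \eqref{linkcount}, since $e_J$ and $e_{J+1}-e_J$ exceed $1/2$. For $j=0$, they are positive unless $\lambda=0$. In that last case $(Am)(y)=0$, so $x=\rho$ could be selected only at potential zero, which is excluded. This proves the claim.

In particular, $m(\rho)=0$, and \eqref{three} applies with $j=0$. Let $t=\min_x(Am)(x)$ and $\varepsilon=\chi/(K+1)$. Then $(K+1)\lambda\ge t$ and $(K+1)\lambda'\ge t-K$, so that
$$
(Am)(\rho)\ge K\lambda+(1+\chi)\lambda'\ge(1+\varepsilon)t-2.
$$
Dividing by $2K+1$ gives $U_n(\rho)\ge(1+\varepsilon)(n/N-\ell_n)-1$. Since $u_n(\rho')\ge-\ell_n$,
$$
u_n(\rho)+u_n(\rho')\ge\varepsilon n/N-3\ell_n-1.
$$
Here $\varepsilon\ge\chi/(P+3)$. By \eqref{logbound}, the right hand side is at least $\varepsilon n/(2N)$ for $n\ge CN$, where $C$ depends only on $P$. By \eqref{duality}, the error for $f$ is then at least $\varepsilon/(4N)$. Finally, $2^{H-3}N\ge N^2/(32P+80)$, which proves \eqref{stall}.
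\end{proof}

\end{document}
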